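# Selecting the Active Components of a Dependent Exposure Mixture: A Median over Subset Sizes Succeeds Where the Full Gaussian Process Posterior Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian kernel machine regression identifies the active components of an exposure mixture through a spike-and-slab prior on the bandwidths of a Gaussian process. We study this selection under dependent exposures. We assume a fixed number of bounded exposures satisfying a local overlap condition, bounded linear confounders, and a polynomially tailed slab bounded away from zero. The surface depends on $d$ exposures and has Hölder smoothness $\alpha>d/2$.

The full posterior can be inconsistent in a correctly specified model. Suppose an inactive total mass is the sum of four active constituents and a remainder whose density has a jump. Then, for a Baire-generic infinitely smooth surface, its inclusion probability tends to one along a sequence of sample sizes. A median of equally sized subset posteriors fails in the same way.

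If the amplitude prior also has a polynomial tail, a median over subsets of sizes $2,4,8,\dots$ is consistent. This needs no smoothness of the dependence and no self-similarity of the surface. Under the same prior, for exposure densities bounded below whose dependence has smoothness $\gamma$, the worst-case proportion of dyadic sample sizes at which the posterior fails is exactly $(d-2\gamma)_+/(2\alpha+d)$.

## 1. Introduction

Regulating a pollution mixture requires knowing which of its components affect health. The components are strongly dependent, partly because they share sources and partly by construction: total particulate mass is often analyzed alongside its own constituents.

Bayesian kernel machine regression (BKMR; Bobb et al., 2015) addresses the question with posterior inclusion probabilities. It gives each exposure its own inverse bandwidth, with a spike-and-slab prior (see also Savitsky et al., 2011). Sonabend-W et al. (2024) scaled BKMR to large registries by combining subset posteriors through the geometric median of Minsker et al. (2017). Their theory removes the selection parameters, and they leave distributed selection as an open problem. They also report unstable selection under correlated exposures, and they examine unequal subset sizes as a possible source of error.

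Existing theory does not settle the question, even without splitting. Several results give adaptive estimation rates without identifying the active set (van der Vaart and van Zanten, 2009; Bhattacharya et al., 2014; Castillo and Randrianarisoa, 2024). Yang and Pati (2017) obtain selection consistency through a prior anti-concentration condition. The closest result is that of Jiang and Tokdar (2021), reviewed by Cai (2026). It allows a growing number of covariates, but assumes that they are independent Gaussian, uses one common bandwidth, and requires a lower bound on the roughness of the surface. Medians have been used for distributed model selection by Wang et al. (2014) and Zhang et al. (2018), to preserve a guarantee that holds on each subset. In nonparametric estimation, random splitting can destroy adaptation (Szabó and van Zanten, 2019).

We show that splitting can instead supply a guarantee that the full posterior lacks. Suppose the surface contains a faint oscillation that is too expensive to fit through the active exposures. An inactive exposure may predict part of it cheaply, and the marginal likelihood then favors including that exposure. With more data the oscillation is fitted directly and the false evidence disappears. Each such episode is paid for by an increase in the complexity of the best fit, and smoothness limits the total increase. The misleading sample sizes are therefore a minority on the logarithmic scale, and a median over that scale outvotes them.

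Some ingredients have precedents. Functions with gaps in their spectrum cause failures of credible sets and Bernstein–von Mises theorems (Rivoirard and Rousseau, 2012; Szabó et al., 2015). The false evidence is a product of two approximation errors, as is semiparametric bias (Castillo, 2012). Generic inconsistency in the sense of Baire category goes back to Freedman (1965).

## 2. Method

### 2.1 Semi-parametric Regression

We observe independent copies of $(Y,X,Z)$, where $Z=(U,W)\in[0,1]^d\times[0,1]^{q-d}$ and

$$Y=X^\top\beta^0+h_0(U)+e .$$

The error $e\sim N(0,\sigma_0^2)$ is independent of $(X,Z)$, and $1\le d<q$ are fixed. The analyst does not know which coordinates form $U$. The function $h_0$ depends on each of its $d$ arguments and lies in the Hölder space $C^\alpha[0,1]^d$ with $\alpha>d/2$. We write

$$\kappa=\frac{d}{2\alpha+d}<\frac12 .$$

**Assumption 1.** The confounder vector $X\in\mathbb R^{p_X}$ is bounded and $\operatorname{Var}(X\mid Z)\succeq cI$; the case $p_X=0$ is allowed. The exposures have a bounded density $p(u,w)$. Every $u\in[0,1]^d$ has a relative neighborhood $B$ such that $p$ is bounded away from zero on $B\times I$ for some nondegenerate box $I$.

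The last condition says that $W$ retains some local freedom given $U$. It requires neither smoothness nor full support.

### 2.2 Prior Specification

Given $(r,\lambda,\sigma^2)$, the surface is a centered Gaussian process with covariance

$$\sigma^2\lambda\exp\Big\{-\sum_{j=1}^q r_j(z_j-z_j')^2\Big\}.$$

The prior on $\beta$ is flat and $\sigma^{-2}\sim\text{Gamma}(a_\sigma,b_\sigma)$. The inclusion vector $\eta\in\{0,1\}^q$ has a fixed prior that charges every pattern. If $\eta_j=0$ then $r_j=0$, and otherwise $r_j$ is drawn independently from a slab. The parameters $\sigma$, $\lambda$ and $(\eta,r)$ are independent.

**Assumption 2.** The slab is supported on $[r_-,\infty)$ for some $r_->0$, and has density at least $cr^{-C}$ there. The amplitude $\lambda$ has a positive continuous density on $(0,\infty)$.

**Assumption 3.** The density of $\lambda$ is at least $c\lambda^{-C}$ for $\lambda\ge1$.

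The default inverse-uniform slab and gamma amplitude prior of the `bkmr` software (Bobb et al., 2018) satisfy Assumption 2, which is enough for our inconsistency theorem. The positive results also use Assumption 3. It holds for half-Cauchy and inverse-gamma priors, but not for the gamma prior.

### 2.3 Estimation

Put $a_j=\sqrt{r_j}$ and $\theta=(a,\lambda)$, and let $\pi$ be the prior of $\theta$. Let $\mathbf K_a$ be the Gram matrix of the kernel $\exp\{-\sum a_j^2(z_j-z_j')^2\}$, and let $(\mathbb H_a,\|\cdot\|_a)$ be its reproducing kernel Hilbert space. Let the columns of $\mathbf A$ be an orthonormal basis for the orthogonal complement of the confounder columns. Write $|Y-f|^2=\sum_i\{Y_i-f(X_i,Z_i)\}^2$.

Given $(\theta,\sigma)$, the marginal likelihood is proportional to the density of

$$\mathbf A^\top Y\sim N(0,\Sigma),\qquad \Sigma=\sigma^2(I+\lambda\mathbf A^\top\mathbf K_a\mathbf A).$$

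Integrating out $\sigma$ shows that the posterior $\Pi_n$ satisfies

$$\frac{d\Pi_n}{d\pi}(\theta)\propto e^{-\Lambda_\theta/2}\,(2b_\sigma+Q_\theta)^{-(n-p_X)/2-a_\sigma},\tag{1}$$

where

$$\Lambda_\theta=\log\det(I+\lambda\mathbf A^\top\mathbf K_a\mathbf A),\qquad Q_\theta=\min_{f=x^\top\beta+h}\big\{|Y-f|^2+\|h\|_a^2/\lambda\big\}.$$

We denote the minimizer by $f_\theta$.

### 2.4 Median Posterior over Graded Subsets

The sketching step of Sonabend-W et al. (2024) multiplies the data and all standard deviations by one factor, so their subset posteriors are ordinary posteriors. We use these posteriors with a different choice of subset sizes.

> **Algorithm 1: Graded median.**
> 1. Choose $J$ and $K_0\ge1$ with $K_02^{J+1}\le n$.
> 2. Draw disjoint random subsets, $K_0$ of each size $2,4,\dots,2^J$.
> 3. On each subset, compute the posterior law of $\eta$ as a vector in $\mathbb R^{2^q}$. Use the prior if the posterior is undefined.
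> 4. Return a geometric median $\bar\Pi$ of these vectors, that is, a minimizer of the sum of Euclidean distances to them.

## 3. Theoretical Results

Let $\eta_0$ be the true pattern. Define the selection error and its upper logarithmic average by

$$\operatorname{err}(n)=\mathbb E\,\Pi_n(\eta\ne\eta_0),\qquad \mathcal D=\limsup_{J\to\infty}\frac1J\sum_{k=1}^J\operatorname{err}(2^k).$$

**Theorem 1.** *Under Assumptions 1–3, for every $\varepsilon>0$ there are sets $\mathcal K_J\subset\{1,\dots,J\}$ with $|\mathcal K_J|\ge(1-\kappa-\varepsilon)J$ for large $J$ and*

$$\max_{k\in\mathcal K_J}\operatorname{err}(2^k)\to0 .$$

*Hence $\mathcal D\le\kappa$. Moreover, the graded median satisfies $\bar\Pi(\eta_0)\to1$ in probability as $J\to\infty$, for any choice of $K_0$.*

The exceptional sample sizes cannot be removed. Let $\omega(u)=\prod_ju_j(1-u_j)$ and

$$\chi(s,\nu)=\mathbb E\big[\omega(U)\exp(2\pi i\,s\cdot U+i\nu W_1)\big],\qquad s\in\mathbb Z^d,\ \nu\in\mathbb R .$$

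We call $W_1$ a *proxy* if, for some $\zeta\in(0,1)$,

$$\sup_\nu\ \frac1{1+|\nu|}\sum_{s\in\mathbb Z^d}|\chi(s,\nu)|^2\prod_{j=1}^d(1+|s_j|)^\zeta=\infty .\tag{2}$$

Here $\prod_j(1+|s_j|)$ is the cost of fitting frequency $s$ through $U$, and $1+|\nu|$ is the cost of fitting frequency $\nu$ through $W_1$. Let $\mathrm{FP}$ be the event that $\eta$ includes an inactive exposure.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that the density $p_U$ of $U$ and the function $\mathbb E(X\mid U=\cdot)$ are $d$ times continuously differentiable, and that $W_1$ is a proxy. Then for every $h_0$ in a residual subset of $C^\infty[0,1]^d$ there are sample sizes $n_i\to\infty$ with*

$$\Pi_{n_i}(\mathrm{FP})\to1\quad\text{in probability}.$$

*The same holds for the geometric median of the posterior laws of $\eta$ from any number of subsets of common size $n_i$.*

The last theorem determines how often failure can occur. We say that the design has *smoothness* $\gamma\ge0$ if:

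- $p$ is bounded away from zero on $[0,1]^q$;
- $u\mapsto p(w\mid u)$ is bounded in $C^\gamma$, uniformly in $w$;
- $\mathbb E(X\mid U=\cdot)\in C^\gamma$.

**Theorem 3.** *Under Assumptions 1–3, the maximum of $\mathcal D$ over $h_0\in C^\alpha$ and designs of smoothness $\gamma$ is*

$$\frac{(d-2\gamma)_+}{2\alpha+d}.$$

*If $\gamma>d/2$, then $\operatorname{err}(n)\to0$ along the full sequence, for every such design and every $h_0$.*

The case $\gamma=0$ shows that the proportion $\kappa$ in Theorem 1 is sharp. All proofs are in the supplementary materials.

## 4. Application: Total Particulate Mass and Its Constituents

The birthweight analysis of Sonabend-W et al. (2024) includes PM$_{2.5}$ together with four of its constituents. We consider an idealized version of this design.

**Corollary.** *Let $d\ge4$, $q=d+1$, and*

$$W=(U_1+U_2+U_3+U_4+\xi)/(4+b).$$

*Suppose the remainder $\xi$ is independent of $U$ and has a continuously differentiable density on $[0,b]$ with different values at the two endpoints. Let $p_U$ be positive, let $p_U$ and $\mathbb E(X\mid U=\cdot)$ be $d$ times continuously differentiable, and let $X$ be as in Assumption 1.*

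*Under Assumption 2, for a residual set of $h_0\in C^\infty$, the inclusion probability of the inactive total $W$ tends to one along a subsequence. If Assumption 3 also holds, the graded median is consistent for every $h_0\in C^\alpha$ with $\alpha>d/2$.*

*Proof.* The density of $\xi$ is bounded, and it is bounded below on some interval. Hence Assumption 1 holds.

Take $s=(k,k,k,k,0,\dots,0)$ and $\nu=-2\pi k(4+b)$. Then $\chi(s,\nu)=\mathbb E\omega(U)\,\mathbb Ee^{-2\pi ik\xi}$. Integration by parts and the Riemann–Lebesgue lemma give $|\chi(s,\nu)|\ge c/k$ for large $k$. This term contributes at least $ck^{4\zeta-3}$ to (2), which is unbounded for $\zeta>3/4$. Theorems 1 and 2 now apply. ∎

A truncated exponential remainder is one example. The dependence here is linear and the surface is infinitely smooth. The only irregularity is the edge of the remainder's distribution.

## 5. Discussion

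Under dependent exposures, an inclusion probability near one can reflect the use of an exposure as a proxy for unresolved structure in the others. Repeating the analysis at one subset size does not reveal this, because all subsets share the same bias. Varying the subset size does reveal it. The largest subset may grow arbitrarily slowly, so the computational benefit of splitting is retained.

The results have limits. They are asymptotic, with $q$ and $h_0$ fixed, and they do not show that any published finding is wrong. The graded median gives many votes to small subsets, and we claim no optimality for detecting weak effects. We do not treat unbounded exposures or slabs with mass near zero. We also do not know whether Theorem 1 holds under a gamma prior on the amplitude.

# Supplementary Materials

## A. Auxiliary Results

### A.1 Notation and Cited Results

The posterior of $\theta$ does not depend on $\beta^0$, so we take $\beta^0=0$. Write $L=\log n$ and fix $\kappa<\kappa_1<\kappa_2<1/2$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the law of $(X,Z)$. A subscript $n$ denotes their empirical versions, and $\|\cdot\|_2$ is the Lebesgue norm on the cube. For matrices, $\|\cdot\|$ is the operator norm.

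Throughout, $n$ is large and $c,C$ are positive constants. In this section, constants and probabilities depend on $h_0$ only through an upper bound on its $C^\alpha$ norm and a lower bound on $\|h_0\|$.

By compactness, there are finitely many boxes $B_i\times I_i$ on which $p$ is bounded below, such that the relative interiors of the $B_i$ cover $[0,1]^d$. In particular, $p_U$ is bounded above and below. Put

$$\|f\|_{(i)}^2=\mathbb E\big[f^2\,1\{Z\in B_i\times I_i\}\big],\qquad\|f\|_*^2=\sum_i\|f\|_{(i)}^2 .$$

Conditioning on $Z$ bounds $|\beta|$, and the triangle inequality then gives

$$|\beta|+\|h\|_{L^2(B_i\times I_i)}\le C\|x^\top\beta+h\|_{(i)}.\tag{A1}$$

We use three standard inequalities.

* **(T1)** (Tropp, 2012, Theorem 1.1.) Suppose $\|f\|_\infty\le b\|f\|$ on a $k$-dimensional space, and let $0<\delta<1$. Then $|\|f\|_n^2-\|f\|^2|\le\delta\|f\|^2$ on that space, except with probability $2ke^{-n\delta^2/(3b^2)}$.
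* **(T2)** (Laurent and Massart, 2000, Lemma 1.) If $\xi\sim N(0,\Sigma)$, then $\mathbb P(|\xi|^2\le\frac12\operatorname{tr}\Sigma)\le\exp\{-\operatorname{tr}\Sigma/(16\|\Sigma\|)\}$. Also $\mathbb P(\chi_k^2\ge2k+3x)\le e^{-x}$.
* **(T3)** (Relative deviations for VC classes; Vapnik, 1998.) With probability tending to one, every axis-parallel box $B$ contains at most $2n\mathbb P(Z\in B)+CL$ design points.

Let $v(a)=\prod_{a_j>0}a_j$. The spectral description of $\mathbb H_a$ (van der Vaart and van Zanten, 2009, Section 4) is

$$\|h\|_a^2=c\,v(a)\int|\hat h(s)|^2\exp\Big\{\sum_js_j^2/(4a_j^2)\Big\}ds,\tag{A2}$$

where the Fourier transform is taken in the included coordinates. For $a=0$ the space consists of constants. If $a$ and $a'$ have the same support, (A2) gives

$$\|h\|_{a'}^2\le\frac{v(a')}{v(a)}\|h\|_a^2\quad(a'\ge a),\qquad \|e^{is\cdot z}h\|_{a'}^2\le\frac{v(a')}{v(a)}e^{\sum_js_j^2/(2a_j'^2)}\|h\|_a^2\quad(a'\ge2a).\tag{A3}$$

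A section $h(\cdot,w)$, or an average of sections, has norm at most $\|h\|_a$ in the space with scales $(a_1,\dots,a_d)$. By Cauchy–Schwarz, $h$ is entire and

$$|h(z)|\le\|h\|_a\exp\Big\{2\sum_ja_j^2(\operatorname{Im}z_j)^2\Big\}.\tag{A4}$$

Finally, take $a_1=\dots=a_d=\bar a\ge1$. Smoothly truncating the spectrum of an extension of $h_0$ at frequency $\bar a$ gives a function $g$ with

$$\|g-h_0\|_\infty\le C\bar a^{-\alpha},\qquad\|g\|_a^2\le C\bar a^d .\tag{A5}$$

### A.2 Effective Dimension

Put $t=t_\theta=\log\{n\lambda/v(a)\}$. Call $\theta$ *regular* if $t\ge L/2$ and $v(a)\le n$. In that case $n\le e^{2t}$ and $\lambda\le e^t$.

For included coordinates, let $R_j$ be the least power of two exceeding $C_0\max(a_j\sqrt t,t)$, where $C_0$ is a large constant. For the other coordinates let $R_j=1$. Let $\mathcal P_R$ be the polynomials of degree less than $R_j$ in each $z_j$. Its dimension is $D_\theta=|R|=\prod_jR_j$.

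**Lemma 1.** *If $\theta$ is regular, there is a linear map $\mathbb H_a\to\mathcal P_R$ that changes $h$ by at most $n^{-2}\|h\|_a/\sqrt\lambda$, uniformly on the cube. Moreover, $\Lambda_\theta\le CtD_\theta$.*

*Proof.* Let $y_j=\min(1,\sqrt t/a_j)$. Apply (A4) on the Bernstein ellipses with parameters $e^{y_j}$. The tensor Chebyshev coefficient of $h$ with index $k$ is then at most $2^qe^{2qt}e^{-k\cdot y}\|h\|_a$.

We have $R_jy_j\ge C_0t$ and $\prod_j(1+1/y_j)\le Cv(a)\le Ce^{2t}$. For large $C_0$, truncating the Chebyshev series therefore costs at most $e^{-5t}\|h\|_a\le n^{-2}\|h\|_a/\sqrt\lambda$.

Hence all but $D_\theta$ eigenvalues of $\lambda\mathbf K_a$ are at most $n^{-3}$. The remaining ones are at most $n\lambda\le e^{3t}$. ∎

Call $\mathcal V=\operatorname{span}(x)+\mathcal P_R+\mathcal P_{R'}$ *admissible* if the entries of $R$ and $R'$ are powers of two and $D_{\mathcal V}=|R|+|R'|\le2n^{\kappa_2}$. There are $O(L^{2q})$ admissible spaces.

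**Lemma 2.** *With probability tending to one, $|e|^2\ge cn$, $|Y|^2\le Cn$, and the following hold for all $\theta$ and all admissible $\mathcal V$.*

*(a) $\|\mathbf K_a\|\le C\{n/v(a)+L\}$.*

*(b) If $\theta$ is regular and $a\neq0$, then $\lambda\mathbf K_a$ has at least $c\min\{D_\theta/(\log t)^q,\,n^{\kappa_2}\}$ eigenvalues exceeding $ce^{t/2}$.*

*(c) $\|f\|_*\le C\|f\|_n$ for $f\in\mathcal V$.*

*(d) $|\sum_ie_if(X_i,Z_i)|\le C\sqrt{n(D_{\mathcal V}+L)}\,\|f\|_n$ for $f\in\mathcal V+\mathbb Rh_0$.*

*(e) Suppose that $p$ is bounded below on the cube, or that $\mathcal V$ does not involve $w$. Then for $f\in\mathcal V$ and $g\in\mathcal V+\mathbb Rh_0$,*

$$|\langle f,g\rangle_n-\langle f,g\rangle|\le L^CD_{\mathcal V}n^{-1/2}\|f\|\,\|g\| .$$

*Proof.* The first two bounds follow from the law of large numbers.

(a) Bound each row sum by applying (T3) to the boxes $\max_ja_j|z_j-z_j'|\le k+1$, with weights $e^{-k^2}$ for $k\ge0$.

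(b) Rescale $B_1\times I_1$ to the unit cube, which changes each $a_j$ by a bounded factor. In one variable, consider the $k$-dimensional spaces

$$\operatorname{sinc}(z)\cdot\operatorname{span}\{\cos\pi jz:0\le j<k\},\qquad \operatorname{sinc}(z/k)^k\cdot\{\text{polynomials of degree}<k\},$$

where $\operatorname{sinc}z=(\sin z)/z$. On both spaces, $\sup_{[0,1]}|h|\le Ck\|h\|_2$.

The first space has spectrum in $[-\pi k,\pi k]$ and satisfies $\|h\|_{L^2(\mathbb R)}\le C\|h\|_2$. The second has spectrum in $[-1,1]$ and satisfies $\|h\|_{L^2(\mathbb R)}\le(Ck)^{k+1}\|h\|_2$. The latter bound follows from $|\operatorname{sinc}(z/k)|\le\min(1,k/|z|)$ and Chebyshev's inequality for polynomials, $|P(z)|\le\{C(1+|z|)\}^{k-1}\sup_{[0,1]}|P|$.

Let $k\le c\max(a_j\sqrt t,t/\log t)$. By (A2), one of the two spaces satisfies $\|h\|_{a_j}^2\le a_je^{t/(2q)}\|h\|_2^2$. Take a tensor product of such spaces with dimension of order $\min\{D_\theta/(\log t)^q,n^{\kappa_2}\}$. On this product,

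$$\|h\|_a^2/\lambda\le Cne^{-t/2}\|h\|_2^2 .$$

There are only polynomially many such products, and $\kappa_2<1/2$. So (T1), applied to the restrictions to the box, gives $\|h\|_n\ge c\|h\|_2$ on all of them. The min–max principle proves (b).

(c) Expanding in tensor Legendre polynomials and using (A1) gives $|f|\le CD_{\mathcal V}\|f\|_{(i)}$ on $B_i\times I_i$. Apply (T1) on each box.

(d) Condition on the design and apply (T2) to the projection of $e$ on each space.

(e) In these cases $\|f\|_\infty\le CD_{\mathcal V}\|f\|$ on $\mathcal V$, so (T1) and polarization cover $g\in\mathcal V$. It remains to treat the residual $g$ of $h_0$ after orthogonal projection on $\mathcal V$. For an orthonormal basis $(\varphi_k)$ of $\mathcal V$,

$$\mathbb E\sum_k\langle\varphi_k,g\rangle_n^2\le CD_{\mathcal V}^2\|g\|^2/n .$$

Markov's inequality and a union bound finish the proof. ∎

### A.3 Localization and Comparison

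Let $\Theta_n=\{\theta:\ v(a)\le n^{\kappa_1},\ t\ge L/2,\ D_\theta\le n^{\kappa_2}\}$.

For $\theta'=(a',\lambda')$ with $\lambda'\ge1$ and $v(a')\le\sqrt n$, define the *cell* of $\theta'$ as the set of $(a,\lambda)$ with

$$a'\le a\le2a',\qquad 2^q\lambda'\le\lambda\le2^{q+1}\lambda' .$$

By (A3) and Lemma 1, every $\theta$ in the cell satisfies

$$Q_\theta\le Q_{\theta'},\qquad\Lambda_\theta\le Ct_{\theta'}D_{\theta'}.\tag{A6}$$

If $\lambda'=1$, or if Assumption 3 holds, the cell has prior mass at least $\exp(-Ct_{\theta'})$.

**Lemma 3.** *Under Assumptions 1 and 2, $\mathbb E\,\Pi_n(\Theta_n^c)\to0$.*

*Proof.* We combine a test with an evidence bound, as in Ghosal et al. (2000).

Consider the cell with $\lambda'=1$ and $a'_j=n^{1/(2\alpha+d)}$ for $j\le d$, and restrict $\sigma^2/\sigma_0^2$ to $[1,1+1/n]$. By (A5), $Q_{\theta'}\le|\mathbf A^\top e|^2+Cn^\kappa$ with probability tending to one. By (A6), the prior predictive density of $\mathbf A^\top Y$ is then at least $\exp(-n^\kappa L^C)$ times its true density.

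Let $\mathbf h_0$ be the vector of true values. For suitable constants, the event

$$G=\big\{|\mathbf A^\top Y|^2\le Cn,\ \ \mathbf h_0^\top\mathbf A\mathbf A^\top Y\ge cn\big\}$$

has true probability tending to one. This is because Assumption 1 keeps $h_0$ at a positive distance from the span of the confounders.

The prior probability of $\sigma^2<1/n$ is at most $e^{-cn}$. It therefore suffices to show that $G$ has probability at most $\exp(-cn^{\kappa_1})$ under $N(0,\Sigma)$, whenever $\theta\notin\Theta_n$, $\sigma^2\ge1/n$, and the design satisfies Lemma 2(a,b). Let $C_1$ be a large constant.

*Case 1: $v(a)>n^{\kappa_1}$.* Put $\varsigma=\sigma^2(1+\lambda)$. Then $\|\Sigma\|\le C\varsigma n^{1-\kappa_1}$ and $\operatorname{tr}\Sigma\ge\varsigma n/2$. If $\varsigma\le C_1$, apply the Gaussian tail bound to the second condition in $G$. Otherwise apply (T2) to the first.

*Case 2: $v(a)\le n^{\kappa_1}$ and $t<L/2$.* Then $\sigma^2I\preceq\Sigma\preceq C\sigma^2\sqrt n\,I$. If $\sigma^2\le C_1$, the second condition has probability at most $e^{-c\sqrt n}$. Otherwise the first has probability at most $e^{-cn}$.

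*Case 3: $v(a)\le n^{\kappa_1}$, $t\ge L/2$ and $D_\theta>n^{\kappa_2}$.* Since $t\le D_\theta\le Cv(a)t^q$, we have $t\ge n^c$ and $D_\theta/(\log t)^q\ge n^{\kappa_2}/L^q$. By Lemma 2(b) and interlacing, $\Sigma$ has at least $n^{\kappa_1}$ eigenvalues above $n^2$. The first condition has probability at most $(C/\sqrt n)^{n^{\kappa_1}}$. ∎

From now on we work on the event of Lemma 2. Since $Q_\theta\le|Y|^2\le Cn$, Lemma 1 shows that for $\theta\in\Theta_n$ the fit $f_\theta$ is uniformly within $Cn^{-3/2}$ of $\operatorname{span}(x)+\mathcal P_R$. The same holds for any $g\in\mathbb H_a$ with $\|g\|_a^2\le\lambda$. We apply Lemma 2 to these functions directly. The resulting errors in the sums of squares below are $O(1)$ and are absorbed in the constants.

**Lemma 4.** *For $\theta\in\Theta_n$,*

$$Q_\theta\ge|Y-f_\theta|^2\ge|e|^2+\tfrac n2\|f_\theta-h_0\|_n^2-C(D_\theta+L),\tag{A7}$$

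$$\Lambda_\theta\ge c\,tD_\theta/(\log t)^q\quad\text{if }a\ne0.\tag{A8}$$

*Let $\theta'$ have $\lambda'\ge1$ and $v(a')\le\sqrt n$, and suppose that $\lambda'=1$ or that Assumption 3 holds. Then for every $g\in\mathbb H_{a'}$,*

$$\log\frac{d\Pi_n}{d\pi}(\theta)\le Ct_{\theta'}D_{\theta'}-\tfrac12\Lambda_\theta-w_\theta\big\{Q_\theta-|Y-g|^2-\|g\|_{a'}^2/\lambda'\big\},\tag{A9}$$

*where $c\le w_\theta\le C$.*

*Proof.* Lemma 2(d) gives (A7). Lemma 2(b) and interlacing give (A8). In particular, $Q_\theta\asymp n$.

For (A9), bound the normalizing constant in (1) from below by integrating over the cell of $\theta'$ and using (A6). Then use

$$\log\frac{2b_\sigma+Q_\theta}{2b_\sigma+Q_{\theta'}}\ge\frac{Q_\theta-Q_{\theta'}}{2b_\sigma+Q_\theta},\qquad Q_{\theta'}\le|Y-g|^2+\|g\|_{a'}^2/\lambda' .\qquad∎$$

Two consequences of (A8) will be used repeatedly. First, for any constant $C$ and large $n$, $CD_\theta\le\frac14\Lambda_\theta+C$.

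Second, call $\theta$ *overfitted* if it includes all of $U$ and at least one coordinate of $W$. Put $D_U=\prod_{j\le d}R_j$. An overfitted $\theta\in\Theta_n$ has $D_\theta\ge tD_U$, so

$$\Lambda_\theta\ge\frac{ct}{(\log t)^q}\;tD_U .\tag{A10}$$

## B. Proof of Theorem 1

Fix $\varepsilon\in(0,1/2]$. Let $m$ be large and let $m^\varepsilon\le n\le m$. Constants may now depend on $\varepsilon$ and $h_0$. All probability statements are uniform over this range of $n$.

**Step 1: an approximation profile.** A *model* is a pair $M=(a,\tau)$ with $a\in\{2^i\sqrt{r_-}:i\ge0\}^d$ and $\tau\in\{2^i\log m:i\ge0\}$. Put

$$\mathcal G_M=\{g(u):\|g\|_a^2\le e^\tau\},\qquad P_M=\tau\prod_{j\le d}\max(a_j\sqrt\tau,\tau).$$

Let $g_M$ be the $L^2$ projection of $h_0$ on the compact convex set $\mathcal G_M$, and let $E_M=\|h_0-g_M\|^2$. If $P_M\le n^{\kappa_1}$, then $\theta'=(a,e^\tau)$ lies in $\Theta_n$, with $t_{\theta'}\asymp\tau$ and $D_{\theta'}\asymp P_M/\tau$.

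For $x\ge1$ define

$$F(x)=\min_M\{xE_M+P_M\},$$

and let $M(x)$ be a minimizer. The function $F$ is nondecreasing. By (A5),

$$(\log m)^2\le P_{M(x)}\le F(x)\le Cx^\kappa\{\log(mx)\}^{d+1}.\tag{B1}$$

**Step 2: a bound on the posterior density.** Let $\Omega=2^b$ be a power of two of order $\sqrt{\log m}$, and let $g=g_{M(n)}$. By Markov's inequality, $n\|g-h_0\|_n^2\le\Omega^{\varepsilon/2}F(n)$ with probability tending to one. Lemma 2(d) then gives

$$|Y-g|^2\le|e|^2+C\Omega^{\varepsilon/2}F(n).$$

Lemma 2(c), applied to $f_\theta-g$, gives

$$n\|f_\theta-h_0\|_*^2\le Cn\|f_\theta-h_0\|_n^2+C\Omega^{\varepsilon/2}F(n).$$

Combining these bounds with (A7) and (A9), we obtain for all $\theta\in\Theta_n$

$$\log\frac{d\Pi_n}{d\pi}(\theta)\le C\Omega^{\varepsilon/2}F(n)-c\big\{n\|f_\theta-h_0\|_*^2+\Lambda_\theta\big\}.\tag{B2}$$

Suppose $\theta$ omits an active coordinate. The function $h_0$ varies in that coordinate on some $B_i$, so (A1) gives $\|f_\theta-h_0\|_*\ge c$. By (B1) and (B2), these $\theta$ have total posterior mass at most $e^{-cn}$.

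**Step 3: removing the inactive exposures from a fit.** Let $\theta\in\Theta_n$ be overfitted, and write $f_\theta=x^\top\beta+h$. We construct a model $M$ with

$$P_M\le CtD_U,\qquad nE_M\le Cn\|f_\theta-h_0\|_*^2+1.\tag{B3}$$

Let $\bar h_i(u)$ be the average of $h(u,w)$ over $w\in I_i$. Its Hilbert norm, and hence its supremum norm, is at most $C\sqrt{n\lambda}\le Ce^{3t/2}$. By (A1) and Jensen's inequality,

$$\|\bar h_i-h_0\|_{L^2(B_i)}\le C\|f_\theta-h_0\|_* .$$

Partition $[-1,2]^d$ into finitely many small cubes. Choose them so that a fixed neighborhood of the $k$th cube meets $[0,1]^d$ only inside some $B_{i(k)}$. Let $\varphi_k$ be the indicator of the $k$th cube convolved with $N(0,(C_2t)^{-1}I)$. For large $C_2$, on $[0,1]^d$ we have $|1-\sum_k\varphi_k|\le e^{-10t}$, and $\varphi_k\le e^{-10t}$ outside $B_{i(k)}$. Thus $\bar g=\sum_k\varphi_k\bar h_{i(k)}$ satisfies

$$\|\bar g-h_0\|\le C\|f_\theta-h_0\|_*+n^{-1}.$$

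Choose grid scales $a_j'\ge\max(2a_j,\sqrt{C_2t})$, each within a factor two of this bound. We have $|\hat\varphi_k(s)|\le Ce^{-|s|^2/(2C_2t)}$. Fourier inversion, Minkowski's inequality and (A3) therefore give $\|\bar g\|_{a'}^2\le e^{Ct}$. Since $\log m\le2t/\varepsilon$, there is a grid value $\tau\asymp t$ with $\bar g\in\mathcal G_{(a',\tau)}$. This proves (B3).

By (A10), $\Lambda_\theta\ge\Omega P_M$. Hence

$$n\|f_\theta-h_0\|_*^2+\Lambda_\theta\ge c(nE_M+\Omega P_M)\ge c\,\Omega F(n/\Omega).$$

Call $n$ *good* if $F(n)\le\Omega^{1-\varepsilon}F(n/\Omega)$. For good $n$ and overfitted $\theta\in\Theta_n$, the right side of (B2) is at most

$$(C\Omega^{\varepsilon/2}-c\Omega^\varepsilon)F(n)\to-\infty .$$

Together with Lemma 3, this shows that $\operatorname{err}(n)\to0$ uniformly over good $n\in[m^\varepsilon,m]$.

**Step 4: counting.** Let $m=2^J$. Telescoping gives

$$\sum_{k=b+1}^J\log_2\frac{F(2^k)}{F(2^{k-b})}\le b\log_2F(m)\le b\{\kappa+o(1)\}J .$$

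Every term is nonnegative, and a term exceeds $(1-\varepsilon)b$ when $2^k$ is not good. So at most $\{\varepsilon+\kappa/(1-\varepsilon)+o(1)\}J$ indices are either smaller than $\varepsilon J$ or not good. As $\varepsilon$ is arbitrary, the first claim follows.

**Step 5: the median.** Since $\kappa<1/2$, the first claim and Markov's inequality give a constant $c_0>0$ with the following property. For every $\delta>0$, with probability tending to one, at least a fraction $1/2+c_0$ of the subset posteriors lie within $\delta$ of the point mass at $\eta_0$.

Let $\bar\Pi$ be at distance $y$ from that point mass. Comparing the two sums of distances gives $(1/2+c_0)(y-2\delta)\le(1/2-c_0)y$ whenever $y\ge2\delta$. Hence $y\le\delta/c_0$, which proves the theorem. ∎

## C. Proof of Theorem 2

For a vector $N$ of powers of two, define the frequency block and its volume by

$$\mathcal I_N=\{s\in\mathbb Z^d:N_j\le1+|s_j|<2N_j\text{ for all }j\},\qquad V=\prod_jN_j .$$

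Let $T$ be a real trigonometric polynomial with frequencies in $2\pi\mathcal I_N$ and $\|T\|_2=1$. Put $\phi=\omega T$. Let $\psi$ be $\cos(\nu w_1)$ or $\sin(\nu w_1)$, and put $\varrho=\langle\phi,\psi\rangle$.

**Proposition.** *Let Assumptions 1 and 2 hold, and let $p_U$ and $\mathbb E(X\mid U=\cdot)$ be $d$ times continuously differentiable. Fix a polynomial $f_0(u)\ne0$ and a number $\xi>0$. Along a sequence $n\to\infty$, let $h_0=f_0+\epsilon\phi$ be bounded in $C^\alpha$, where $\epsilon$, $\phi$ and $\psi$ may vary with $n$. If*

$$n\epsilon^2\le\min(V,n^\kappa),\qquad \Gamma:=n\epsilon^2\varrho^2\ge(1+|\nu|)n^\xi,\tag{C1}$$

*then $\Pi_n(\mathrm{FP})\to1$ in probability.*

*Proof.* **Fits without $W$ gain little.** We first show that, for $f\in\operatorname{span}(x)+\mathcal P_R$ not involving $w$,

$$\langle\phi,f\rangle^2\le C\,\frac{|R|}{V}\,\|f\|^2 .\tag{C2}$$

Let $\mathcal J=\{j:N_j\ge2R_j\}$, and write $\partial_{\mathcal J}=\prod_{j\in\mathcal J}\partial_j$. Then $T=\partial_{\mathcal J}T_1$ for a trigonometric polynomial $T_1$ with $\|T_1\|_2\le\prod_{\mathcal J}N_j^{-1}$.

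For $P\in\mathcal P_R$, integrate by parts once in each coordinate of $\mathcal J$. The window $\omega$ removes the boundary terms. Legendre's differential equation gives $\|\{u_j(1-u_j)\}^{1/2}\partial_jP\|_2\le R_j\|P\|_2$, and this inequality tensorizes. By Leibniz's rule,

$$|\langle\phi,P\rangle|\le\|T_1\|_2\,\|\partial_{\mathcal J}(\omega p_UP)\|_2\le C\|P\|_2\prod_{\mathcal J}\frac{R_j}{N_j}\le C\|P\|_2\Big(\frac{|R|}V\Big)^{1/2}.$$

The same argument with $P=1$, and with $p_U\,\mathbb E(X\mid U)$ in place of $p_U$, handles the confounders. Together with (A1), this proves (C2).

Now let $\theta\in\Theta_n$ include no coordinate of $W$, and put $\Delta=\sqrt n\|f_\theta-f_0\|$. Enlarging $R$ so that $\mathcal P_R$ contains $f_0$ changes $|R|$ by a bounded factor. Since $Y-f_0=e+\epsilon\phi$, Lemma 2(d,e) and (C2) give

$$|Y-f_\theta|^2-|Y-f_0|^2\ge\tfrac12\Delta^2-C\Delta\Big\{\sqrt{n\epsilon^2D_\theta/V}+L^CD_\theta|\epsilon|+\sqrt{D_\theta+L}\Big\}-C .$$

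By (C1), $n\epsilon^2\le V$ and $D_\theta\epsilon^2\le n^{\kappa_2+\kappa-1}$. The expression in braces is therefore $O(\sqrt{D_\theta+L})$, and

$$Q_\theta\ge|Y-f_0|^2-C(D_\theta+L).\tag{C3}$$

**A fit with $W_1$ gains a multiple of $\Gamma$.** We have

$$|Y-f_0-\epsilon\varrho\psi|^2-|Y-f_0|^2=-2\epsilon\varrho\sum_i(e_i+\epsilon\phi_i)\psi_i+\epsilon^2\varrho^2\sum_i\psi_i^2 .$$

The first term has mean $-2\Gamma$ and variance $O(\Gamma)$. The second is at most $\Gamma$. So the difference is at most $-\Gamma/2$ with probability tending to one.

Put $\xi'=\xi/(d+2)$. Define $\theta'$ by $\lambda'=1$, $a_j'=n^{\xi'}$ for $j\le d$, $a'_{d+1}=(1+|\nu|)n^{\xi'}$, and $a'_j=0$ otherwise. Then $v(a')\le n^{-\xi'}\Gamma\le\sqrt n$, and $t_{\theta'}D_{\theta'}\le L^Cv(a')=o(\Gamma)$.

Multiply $f_0+\epsilon\varrho\psi$ by a fixed smooth cutoff equal to one on the cube. The Fourier transform of the product is a bounded combination of fixed Schwartz functions, translated by $0$ or $\pm\nu$ in the last coordinate. Restrict it to $|s_j|\le a_j'$. The resulting function $g$ is uniformly within $n^{-2}$ of $f_0+\epsilon\varrho\psi$ on the cube. By (A2), $\|g\|_{a'}^2\le Cv(a')=o(\Gamma)$.

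Insert this $g$ and (C3) in (A9). For every $\theta\in\Theta_n$ outside FP, we get $\log(d\Pi_n/d\pi)(\theta)\le-c\Gamma$. Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* Choose $\zeta<\zeta'<1$. Since $\sum_NV^{\zeta-\zeta'}<\infty$ and $|\chi|\le1$, condition (2) yields blocks with $V\to\infty$, and corresponding frequencies $\nu$, such that

$$\sum_{s\in\mathcal I_N}|\chi(s,\nu)|^2\ge(1+|\nu|)V^{-\zeta'} .$$

Let $T$ be the normalized projection of $\omega p_U\,\mathbb E(\psi\mid U)$ on the block. For one of the two choices of $\psi$, Parseval's identity gives $\varrho^2\ge\frac12(1+|\nu|)V^{-\zeta'}$.

Take $\epsilon=V^{-k}$ and $n=V^{2k+1}$. For every sufficiently large fixed integer $k$, condition (C1) holds with some $\xi>0$. Moreover, $\epsilon\phi\to0$ in $C^l$ whenever $k>l+1/2$.

Now consider the sets

$$O_i=\{h_0\in C^\infty:\ \mathbb E\,\Pi_n(\mathrm{FP})>1-1/i\text{ for some }n\ge i\}.$$

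Each is open, because for fixed $n$ the law of the data is continuous in total variation as a function of $h_0$. Each is dense, by the Proposition and the density of nonzero polynomials in $C^\infty$. The functions that depend on all $d$ arguments also form a dense open set. The intersection of all these sets is the required residual set.

For the median, fix $\delta>0$. Along $n_i$, a fraction $1-o_P(1)$ of the subset posteriors give $\mathrm{FP}^c$ mass at most $\delta$. Suppose the median gave it mass at least $2\delta$. Move the median in the unit direction proportional to $-1_{\mathrm{FP}^c}$. Its distance to each of those posteriors decreases at rate at least $c\delta$, while its distance to any other increases at rate at most one. This contradicts minimality. ∎

## D. Proof of Theorem 3

### D.1 Lower Bound

Let $0\le\gamma<d/2$. Take $X$ independent of $Z$, and

$$p(u,w)=1+\tfrac12\cos(2\pi w_1)\sum_{k\ge1}k^{-2}2^{-k\gamma}\cos\{2\pi2^k(u_1+\dots+u_d)\}.$$

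This design has smoothness $\gamma$, and $U$ is uniform.

For $N=2^k$, use the block with all $N_j=N$, and take

$$T=\sqrt2\cos\Big(2\pi N\sum_ju_j\Big),\qquad\psi=\cos2\pi w_1,\qquad\epsilon=N^{-\alpha}/k .$$

Then $V=N^d$ and $\|\epsilon\phi\|_{C^\alpha}\to0$. The Fourier coefficient of $\omega$ at $(j,\dots,j)$ is $O(|j|^{-2d})$, so

$$\varrho=ck^{-2}N^{-\gamma}+O(N^{-2d}).$$

For any $\delta>0$, condition (C1) therefore holds throughout the range

$$N^{2\alpha+2\gamma+\delta}\le n\le N^{2\alpha+d}.$$

By the Proposition, $\mathbb E\Pi_n(\mathrm{FP})\to1$ uniformly on this range. The range contains a limiting fraction $(d-2\gamma-\delta)/(2\alpha+d)$ of the dyadic sizes up to its right endpoint.

Work in the closure of the polynomials in $C^\alpha$. We have shown that the open sets

$$\Big\{h_0:\ \frac1J\sum_{k\le J}\mathbb E\,\Pi_{2^k}(\mathrm{FP})>\frac{d-2\gamma}{2\alpha+d}-\frac1i\ \text{ for some }J\ge i\Big\}$$

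are dense. Baire's theorem gives an $h_0$, depending on all $d$ arguments, with $\mathcal D\ge(d-2\gamma)/(2\alpha+d)$.

### D.2 Upper Bound

Theorem 1 covers $\gamma=0$, so let $\gamma>0$. We keep the notation of Section B, with the whole cube as the only box, so that $\|\cdot\|_*=\|\cdot\|$.

If $\gamma>d/2$, set $\delta=0$. Otherwise fix $\delta\in(1-2\gamma/d,1)$. In both cases

$$d(1-\delta)<2\gamma .\tag{D1}$$

Let $A$ be a large fixed power of two, chosen at the end. Put $x=n/A$ and $M^*=M(x)$, and write $g^*,E^*,P^*$ for the quantities belonging to $M^*$. Call $n$ *stable* if

$$x(E^*-E_M)\le C_\delta P^*(1+P_M/P^*)^{1-\delta}\quad\text{for every model }M.\tag{D2}$$

**Step 1: most sample sizes are stable.** Optimality gives

$$y(E_{M(y)}-E_M)\le P_M\quad\text{for all }y\ge1\text{ and all }M.\tag{D3}$$

Thus every $n$ is stable when $\delta=0$.

Let $\delta>0$. We claim that $n$ is stable if $P_{M(2^ix)}\le2^{i/\delta}P^*$ for all $i\ge1$. Given $M$, choose $i\ge0$ with $2^i\le(1+P_M/P^*)^\delta<2^{i+1}$. Telescoping (D3) gives

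$$x(E^*-E_M)\le\sum_{j<i}2^{-j}P_{M(2^{j+1}x)}+2^{-i}P_M\le C_\delta P^*(1+P_M/P^*)^{1-\delta},$$

which proves the claim.

We count the exceptions by a discrete form of Riesz's rising sun argument. Let $m=2^J$ and $\Phi(k)=\log_2P_{M(2^k)}$. Comparing minimizers at two values of $x$ shows that $\Phi$ is nondecreasing. By (B1), $0\le\Phi(k)\le\kappa k+C\log(J+k)$.

Each exceptional $k$ starts an interval $[k,k+i)$ with $i<\delta\{\Phi(k+i)-\Phi(k)\}$. Working from left to right, cover the exceptional $k\le J$ by disjoint intervals of this kind. If the last interval ends at $J'$, the number of exceptional $k\le J$ is at most

$$\delta\Phi(J')-(J'-J-1)_+\le\delta\kappa J+O(\log J).\tag{D4}$$

It remains to show that $\operatorname{err}(n)\to0$ uniformly over stable $n\in[m^\varepsilon,m]$. By Lemma 3 and (B2), we need only consider overfitted $\theta\in\Theta_n$ with

$$n\|f_\theta-h_0\|^2+\Lambda_\theta\le n^{\kappa_1}.$$

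**Step 2: the population gain from $W$.** Write $f_\theta=x^\top\beta+h$, $\bar h=\int h(\cdot,w)\,dw$ and $\tilde h=h-\bar h$. By (A1), $|\beta|\le C$.

Extend $p(w\mid\cdot)$ and $\mu=\mathbb E(X\mid U=\cdot)$ to compactly supported $C^\gamma$ functions on $\mathbb R^d$, using a bounded linear extension operator. Take smooth dyadic decompositions in $u$,

$$p(w\mid u)=\sum_{l\ge0}p_l(u,w),\qquad\mu=\sum_{l\ge0}\mu_l .$$

We choose them so that the $l$th terms have uniformly bounded Fourier transforms supported in $|s|\le2^l\sqrt L$. For $l\ge1$, their supremum norms are at most $C(2^l\sqrt L)^{-\gamma}$. Then

$$\mathbb E(f_\theta\mid U)=\sum_{l\ge0}g_l,\qquad g_l=1\{l=0\}\,\bar h+\int\tilde h(\cdot,w)\,p_l(\cdot,w)\,dw+\beta^\top\mu_l .$$

Choose grid scales $a_j'\in[2a_j,4a_j)$ for $j\le d$. By (A2), (A3) and Minkowski's inequality,

$$\|g_l\|_{2^la'}\le2^{Cl}e^{Ct}.$$

So there is a model $M=(a',\tau)$ with $\tau\asymp t$ whose set $\mathcal G_M$ contains both $g_0$ and $\bar h$. Write $P=P_M\asymp tD_U$. Then $P\le n^{\kappa_1}$ by (A10), and $nE_M\le n\|\bar h-h_0\|^2\le Cn^{\kappa_1}$ by (A1). Define

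$$\rho=h_0-g_M,\qquad\Delta=\sqrt n\,\|f_\theta-g_M\|,\qquad H=n(E_M-E^*)+AP .$$

Optimality of $M^*$ gives $H\ge AP^*$.

Since $g_M$ is a projection on a convex set, $\langle\rho,g_0-g_M\rangle\le0$.

For $l\ge1$, (A1) gives $|\beta|+\|\tilde h\|_2\le C\|f_\theta-g_M\|$. Hence

$$\sqrt n\|g_l\|\le b_l:=C(2^l\sqrt L)^{-\gamma}(\Delta+1).$$

There is a model $M_l=(2^la',\tau_l)$, with $\tau_l\asymp\tau+l$, whose set contains $g_M+yg_l$ for all $|y|\le n(2^l\sqrt L)^\gamma$. It has $P_{M_l}\le C2^{ld}l^{d+1}P$. By (D2),

$$G_l:=n(E_M-E_{M_l})+1\le C(2^{ld}l^{d+1})^{1-\delta}(H+AP).$$

Also $1\le G_l\le Cn$. We may therefore take $y=\sqrt{G_l}/b_l$ in the inequality $E_{M_l}\le\|\rho-yg_l\|^2$. This yields $n\langle\rho,g_l\rangle\le b_l\sqrt{G_l}$.

These bounds are summable over $l$ by (D1). Since $\rho$ depends only on $u$, we get

$$n\langle\rho,f_\theta-g_M\rangle\le CL^{-\gamma/2}(\Delta+1)\sqrt{H+AP}.$$

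Expanding the square gives

$$n\|f_\theta-h_0\|^2-nE_M\ge\tfrac12\Delta^2-CL^{-\gamma}(H+AP)-1 .\tag{D5}$$

**Step 3: passage to the sample.** Let $f$ and $g$ lie in one admissible space $\mathcal V$, with $n\|f-h_0\|^2$ and $n\|g-h_0\|^2$ at most $Cn^{\kappa_1}$. Apply Lemma 2(e) to $\langle f-g,f+g-2h_0\rangle_n$. Since $\kappa_1<1/2$,

$$|Y-f|^2-|Y-g|^2=n\|f-h_0\|^2-n\|g-h_0\|^2-2\sum_ie_i(f-g)(X_i,Z_i)+O(D_{\mathcal V}).\tag{D6}$$

First take the pair $(f_\theta,g_M)$, for which $D_{\mathcal V}\le CD_\theta$. By Lemma 2(d,e), the noise term is at most $C\sqrt{D_\theta}(\Delta+1)$ in absolute value. With (D5), this gives

$$Q_\theta-|Y-g_M|^2\ge-o(1)(H+AP)-CD_\theta .\tag{D7}$$

Next take the pair $(g_M,g^*)$, for which $D_{\mathcal V}\le C(P+P^*)/L$. These two models need not be nested, so we first bound the distance between the functions.

Let $M^\vee$ have the coordinatewise maximum of their scales, and $\tau^\vee=4\max(\tau,\tau^*)$. By (A3), $\mathcal G_{M^\vee}$ contains both functions and hence their midpoint. The formula for $P_M$ gives $P_{M^\vee}\le CPP^*/L^2$. The parallelogram law and (D3) now give

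$$n\|g_M-g^*\|^2\le2n(E_M-E^*)+4AP_{M^\vee}\le2H+CHP/L^2 .$$

There are $O(L^{d+1})$ models with $P_M\le n^{\kappa_1}$, and the function attached to each is nonrandom. A Gaussian union bound and Lemma 2(e) therefore apply to all of them at once. With probability tending to one, the noise term in (D6) is at most

$$C\sqrt{L(H+HP/L^2+1)}=o(H+P),$$

where we used $H\ge L^2$. Hence

$$|Y-g_M|^2-|Y-g^*|^2\ge H-AP-o(1)(H+AP).\tag{D8}$$

**Step 4: conclusion.** Adding (D7) and (D8) gives

$$Q_\theta-|Y-g^*|^2\ge\tfrac12AP^*-2AP-CD_\theta .$$

Apply (A9) with the model $M^*$ and $g=g^*$:

$$\log\frac{d\Pi_n}{d\pi}(\theta)\le(C-cA)P^*+C(AP+D_\theta)-\tfrac12\Lambda_\theta .$$

The constants do not depend on $A$, so we may choose $A$ with $cA\ge C$. By (A8) and (A10), $AP+D_\theta=o(\Lambda_\theta)$. The right side is then at most $-\Lambda_\theta/4$, which tends to $-\infty$ uniformly in $\theta$. Thus $\operatorname{err}(n)\to0$ uniformly over stable $n\in[m^\varepsilon,m]$.

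If $\gamma>d/2$, every $n$ is stable, and taking $m=n$ gives $\operatorname{err}(n)\to0$. Otherwise (D4) gives $\mathcal D\le\varepsilon+\delta\kappa$. Letting $\varepsilon\downarrow0$ and $\delta\downarrow1-2\gamma/d$ proves $\mathcal D\le(d-2\gamma)/(2\alpha+d)$. ∎
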